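# A short convergence proof for a corrected inertial algorithm for split vector equilibrium, variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mewomo and Oyewole stated a strong convergence theorem for an inertial Halpern algorithm that seeks a common solution of a split generalized vector mixed equilibrium problem, a variational inequality and a fixed point problem. Their conditions on the Halpern parameters are contradictory, and we show that the theorem is false once the contradiction is removed. We give a short proof of a corrected theorem in their setting, where the first space is 2-uniformly convex and uniformly smooth. We add a Minty inequality along the iterates, demiclosedness for the fixed point mapping, and bounds on the parameters of the split step. We also change the resolvent when the second space is not a Hilbert space. Examples show that none of these four repairs can simply be omitted. The proof rests on two identities for the Lyapunov functional. It needs no case distinction and no summability assumption on the iterates.

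**Keywords:** split feasibility problem, vector equilibrium problem, quasi-monotone mapping, Halpern iteration, strong convergence, Banach space

**MSC 2020:** 47H09, 47J25, 47J20

## 1 Introduction

Let $C$ and $X$ be nonempty closed convex subsets of real Banach spaces $E_1$ and $E_2$, and let $L:E_1\to E_2$ be bounded and linear. For a mapping $F$ with values in $E_1^*$, we write $\mathrm{VIP}(C,F)$ for the set of $p\in C$ satisfying the variational inequality

$$\langle x-p,Fp\rangle\ge0,\quad\forall x\in C. \tag{1}$$

Let $P$ be a cone in a topological vector space $Y$ and let $e\in\operatorname{int}P$. Given $f:X\times X\to Y$, $\psi:X\to Y$ and a mapping $A$ with values in $E_2^*$, the generalized vector mixed equilibrium problem (see [2]) asks for $s\in X$ such that

$$f(s,y)+\psi(y)-\psi(s)+e\langle y-s,As\rangle\in P,\quad\forall y\in X. \tag{2}$$

For a mapping $T$ with fixed point set $\mathrm{Fix}(T)$, put

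$$\Gamma=\{p\in\mathrm{VIP}(C,F)\cap\mathrm{Fix}(T): Lp\text{ solves (2)}\}.$$

To approximate a point of $\Gamma$, Mewomo and Oyewole [1] combined the relaxed feasible sets of He et al. [3], the subgradient extragradient step of Censor et al. [4], a split step of Byrne's type [5] and Halpern's iteration [6]. Their main result, [1, Theorem 3.6], asserts strong convergence to the generalized projection $\Pi_\Gamma u$ of the anchor $u$.

**That theorem has no meaningful proof as stated.** It requires both $\beta_k\ge d>0$ and $\beta_k\to0$, so literally it is vacuous. If the lower bound is deleted, as was evidently intended, it is false, even on the real line (Section 4). We therefore prove a corrected statement, with four repairs:

1. We assume the Minty inequality $\langle z_k-p,Fz_k\rangle\ge0$ for $p\in\Gamma$. It is used in [1, (27)], but does not follow from the hypotheses there.
2. We assume that $I-T$ is demiclosed at zero. This is invoked in [1] without being assumed.
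3. We bound the parameters $r_k$ and $\gamma$ of the split step, so that the estimate [1, (32)] and the passage to the limit after [1, (57)] have valid counterparts.
4. We regularize (2) by $J_2(t-x)$ instead of $J_2t-J_2x$, where $J_2$ is the duality mapping of $E_2$. This changes nothing if $E_2$ is a Hilbert space.

With these repairs we obtain the full conclusion of [1]. Its summability condition (B3) and the semistrictness of $F$ are not needed.

The closest general results known to us are those of Nilsrakoo and Saejung [7] and Aoyama et al. [8, Theorem 4.1] on Halpern iterations without inertia. The proofs in [1] and [8] use a subdifferential inequality for the Lyapunov functional $\phi$, Maingé's lemma [9] and Xu's lemma [10]. They treat convergent and oscillating behaviour of $\phi(p,x_k)$ separately. Saejung and Yotkaew [11] and He and Yang [12] moved this distinction into lemmas on real sequences; see also Barros et al. [13, Lemma 3.1].

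Our proof uses none of these tools. One exact identity handles all three averaging steps of the algorithm. In the Halpern step it retains the term $-\beta_k\phi(x_{k+1},u)$, and weak lower semicontinuity of $\phi(\cdot,u)$ then identifies the limit. The argument also shows that $\Pi_\Gamma u$ exists, so convexity of $\Gamma$ never has to be checked.

Several ingredients are borrowed. The identity is the standard decomposition of a Bregman distance about a mean (see [14]). The extragradient estimate follows [4], and the split estimate uses Takahashi's demimetric inequality [15]. The limit argument for quasi-monotone mappings is a variant of those in [1, 16]. Examining only the indices at which descent fails is the idea behind [9, 11–13]. We also recall, from work on split problems in Hilbert spaces, the device of dividing the residual by $\beta_k$ to avoid Maingé's cases, and we claim no priority for it.

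Section 2 collects the standard facts we use. Section 3 contains the corrected theorem and its proof, Section 4 the counterexamples, and Section 5 some final remarks.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and set

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. We use three classical facts.

- **(F1)** [17] There is $\nu>0$ such that $\phi(x,y)\ge\nu\|x-y\|^2$ for all $x,y\in E$. In a Hilbert space one can take $\nu=1$.
- **(F2)** [18] If $S\subset E$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $z=\Pi_Sx$ on $S$. It is characterized by $z\in S$ and $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in S$.
- **(F3)** [19] $E$ is reflexive, and $J:E\to E^*$ is bijective and uniformly norm-continuous on bounded sets.

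**Lemma 2.1.** *For all $x,y,z\in E$,*

$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle. \tag{3}$$

*If $Jx=\tau Jy+(1-\tau)Jz$, then for every $p\in E$,*

$$\phi(p,x)=\tau[\phi(p,y)-\phi(x,y)]+(1-\tau)[\phi(p,z)-\phi(x,z)]. \tag{4}$$

**Proof.** Expanding the definition gives (3). The right side of (4) equals $\|p\|^2-\|x\|^2-2\langle p-x,Jx\rangle$, which is $\phi(p,x)$. $\square$

**Definition 2.2.** In the following, $x$ and $y$ range over the domain of the mapping.

- (a) $F$ is *quasi-monotone* if $\langle x-y,Fy\rangle>0$ implies $\langle x-y,Fx\rangle\ge0$. It is *pseudo-monotone* if $\langle x-y,Fy\rangle\ge0$ implies the same conclusion.
- (b) $T$ is *quasi-$\phi$-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\mathrm{Fix}(T)$.
- (c) $A$ is *$m$-inverse strongly monotone*, where $m>0$, if $\langle x-y,Ax-Ay\rangle\ge m\|Ax-Ay\|^2$. Such a mapping is Lipschitz continuous.
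- (d) $\psi$ is *upper $P$-continuous* if, for each $x$ and each neighbourhood $V$ of $0$ in $Y$, we have $\psi(y)\in\psi(x)+V+P$ for all $y$ near $x$.

## 3 Main result

The following standing assumptions are taken from [1], some in weaker form. The letters $A$ and $\psi$ have the roles they play in [1, (55)].

- **(A1)** $E_1$ is 2-uniformly convex and uniformly smooth, with duality mapping $J$ and constant $\nu$ as in (F1). The space $E_2$ is smooth, with duality mapping $J_2$. The operator $L:E_1\to E_2$ is bounded and linear.
- **(A2)** $C=\{x:h_j(x)\le0,\ j=1,\dots,N\}$. Each $h_j:E_1\to\mathbb R$ is convex, weakly lower semicontinuous and Gâteaux differentiable, with $K$-Lipschitz derivative.
- **(A3)** $F$ is quasi-monotone and sequentially weakly continuous, and $T$ is quasi-$\phi$-nonexpansive. Their domains contain $C$.
- **(A4)** $X\subset E_2$ is compact and convex. The set $P$ is a closed convex pointed cone in a real Hausdorff topological vector space $Y$, and $0\ne e\in\operatorname{int}P$. For $x,y\in X$, the map $f(\cdot,y)$ is continuous and $f(x,y)+f(y,x)\in-P$. The map $\psi$ is upper $P$-continuous, and $A$ is $m$-inverse strongly monotone on a domain containing $X$.
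- **(A5)** $\Gamma\ne\emptyset$, $\rho\in(0,1)$, $\eta\in(0,\nu)$ and $\gamma,r_k>0$. For some $\varepsilon>0$ we have $\varepsilon\le\alpha_k\le1-\varepsilon$. Moreover, $\beta_k\in(0,1)$, $\theta_k\in[0,1]$ and
$$\beta_k\to0,\qquad\sum_k\beta_k=\infty,\qquad\theta_k/\beta_k\to0.$$

**Algorithm 3.1.** Choose $x_0,x_1,u\in E_1$. For $k\ge1$, proceed as follows.

**Step I:** Compute

$$\begin{aligned}
w_k&=J^{-1}\big((1-\theta_k)Jx_k+\theta_kJx_{k-1}\big),\\
C_k&=\{x:h_j(w_k)+\langle x-w_k,h_j'(w_k)\rangle\le0,\ j=1,\dots,N\},\\
z_k&=\Pi_{C_k}J^{-1}(Jw_k-\lambda_kFw_k),
\end{aligned}$$

where $\lambda_k$ is the first of $1,\rho,\rho^2,\dots$ for which

$$\lambda_k\|Fw_k-Fz_k\|\le\eta\|w_k-z_k\|. \tag{5}$$

**Step II:** With $Q_k=\{x:\langle x-z_k,Jw_k-\lambda_kFw_k-Jz_k\rangle\le0\}$, compute

$$y_k=\Pi_{Q_k}J^{-1}(Jw_k-\lambda_kFz_k).$$

**Step III:** Put $u_k=J^{-1}(\alpha_kJy_k+(1-\alpha_k)JTy_k)$. Find $t_k\in X$ such that, with $d_k=t_k-Lu_k$,

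$$f(t_k,y)+\psi(y)-\psi(t_k)+e\langle y-t_k,\ ALu_k+r_k^{-1}J_2d_k\rangle\in P,\quad\forall y\in X. \tag{6}$$

Then set

$$v_k=J^{-1}(Ju_k+\gamma L^*J_2d_k),\qquad x_{k+1}=J^{-1}(\beta_kJu+(1-\beta_k)Jv_k).$$

If $w_k=z_k$, then (F2) gives $y_k=w_k$, so this case needs no separate rule. If $E_2$ is a Hilbert space, then (6) is [1, (55)], the relation defining $t_k=K_{r_k}(I-r_kA)Lu_k$ there, and Algorithm 3.1 is the algorithm of [1].

As in [1], we consider a sequence that the algorithm does generate. Thus $F$, $T$ and $A$ are evaluated within their domains, and (6) is solvable (see Remark 5.1). We also keep the assumption $\inf_k\lambda_k>0$, made in [1] just before Lemma 3.4. The added hypotheses are:

- **(H1)** $\langle z_k-p,Fz_k\rangle\ge0$ for all $k$ and all $p\in\Gamma$.
- **(H2)** If $\xi_n\rightharpoonup q\in C$ and $\xi_n-T\xi_n\to0$, then $Tq=q$.
- **(H3)** $\inf_kr_k>0$ and $\gamma\|L\|^2<2\nu\sigma$, where $\sigma=\inf_k\big(1-\frac{r_k}{4m}\big)$. If $A=0$, take $\sigma=1$.

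In Hilbert spaces with $A=0$, the bound on $\gamma$ is $\gamma\|L\|^2<2$, as in [1].

All these assumptions are in force in the next two lemmas. We collect the residuals of one iteration in

$$\begin{aligned}D_k={}&\|w_k-z_k\|^2+\|z_k-y_k\|^2+\|y_k-u_k\|^2+\|u_k-Ty_k\|^2\\&+\|u_k-v_k\|^2+\|d_k\|^2+\|v_k-x_{k+1}\|^2.\end{aligned}$$

**Lemma 3.2.** *Let $p\in\Gamma$ and $a_k=\phi(p,x_k)$. There is $c>0$ such that, for all $k\geq1$,*

$$a_{k+1}\le(1-\beta_k)\big[(1-\theta_k)a_k+\theta_ka_{k-1}-cD_k\big]+\beta_k\big[\phi(p,u)-\phi(x_{k+1},u)\big]. \tag{7}$$

**Proof.** *The extragradient step.* Convexity of the $h_j$ and (F2) give $p\in C\subset C_k\subset Q_k$. By (F2) and (H1),

$$\langle y_k-p,Jy_k-Jw_k\rangle\le\lambda_k\langle p-y_k,Fz_k\rangle\le\lambda_k\langle z_k-y_k,Fz_k\rangle.$$

Since $y_k\in Q_k$, we also have $\langle y_k-z_k,Jw_k-Jz_k\rangle\le\lambda_k\langle y_k-z_k,Fw_k\rangle$. Apply (3) to $(p,y_k,w_k)$ and to $(y_k,z_k,w_k)$, and insert these two bounds. Then (5) and (F1) give

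$$\begin{aligned}
\phi(p,y_k)&\le\phi(p,w_k)-\phi(y_k,z_k)-\phi(z_k,w_k)+2\lambda_k\langle y_k-z_k,Fw_k-Fz_k\rangle\\
&\le\phi(p,w_k)-(\nu-\eta)\big(\|y_k-z_k\|^2+\|z_k-w_k\|^2\big).
\end{aligned} \tag{8}$$

*The split step.* Put $s=Lp$ and $g=ALu_k-As$. Add (6) with $y=s$ to (2) with $y=t_k$. Since $f(t_k,s)+f(s,t_k)\in-P$, we get $e\langle s-t_k,J_2d_k+r_kg\rangle\in P$. The cone is pointed, so this scalar factor is nonnegative. Substituting $t_k=Lu_k+d_k$, we obtain

$$\langle s-Lu_k,J_2d_k\rangle\ge\|d_k\|^2+r_k\big(m\|g\|^2-\|d_k\|\|g\|\big)\ge\sigma\|d_k\|^2.$$

Hence (3) and (F1) yield

$$\begin{aligned}
\phi(p,v_k)&=\phi(p,u_k)-\phi(v_k,u_k)+2\gamma\langle Lv_k-s,J_2d_k\rangle\\
&\le\phi(p,u_k)-\big[\nu\|v_k-u_k\|^2-2\gamma\|L\|\|v_k-u_k\|\|d_k\|+2\gamma\sigma\|d_k\|^2\big].
\end{aligned} \tag{9}$$

By (H3), the bracket is a positive definite quadratic form in $\|v_k-u_k\|$ and $\|d_k\|$.

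*The averaging steps.* From (4), (F1) and $\phi(p,Ty_k)\le\phi(p,y_k)$,

$$\begin{aligned}
\phi(p,w_k)&\le(1-\theta_k)a_k+\theta_ka_{k-1},\\
\phi(p,u_k)&\le\phi(p,y_k)-\varepsilon\nu\big(\|u_k-y_k\|^2+\|u_k-Ty_k\|^2\big),\\
a_{k+1}&\le(1-\beta_k)\big[\phi(p,v_k)-\nu\|x_{k+1}-v_k\|^2\big]+\beta_k\big[\phi(p,u)-\phi(x_{k+1},u)\big].
\end{aligned}$$

Chaining these with (8) and (9) proves (7). $\square$

**Lemma 3.3.** *If $D_k\to0$ and $x_{k+1}\rightharpoonup q$ along a subsequence, then $q\in\Gamma$.*

**Proof.** All limits in $k$ are taken along the subsequence. The points $w_k,z_k,y_k,u_k$ converge weakly to $q$, and $y_k-Ty_k\to0$. Since $z_k\in C_k$ and $h_j'$ is bounded on bounded sets,

$$h_j(q)\le\liminf h_j(w_k)\le\lim\|h_j'(w_k)\|\|w_k-z_k\|=0.$$

Thus $q\in C$, and $Tq=q$ by (H2).

Next fix $x\in C\subset C_k$. By (F2) and (5),

$$\lambda_k\langle x-z_k,Fz_k\rangle\ge-\|x-z_k\|\big(\|Jw_k-Jz_k\|+\eta\|w_k-z_k\|\big).$$

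So $\liminf\langle x-z_k,Fz_k\rangle\ge0$, by (F3) and $\inf\lambda_k>0$. Suppose that $\langle x-q,Fq\rangle<0$, and put $q_\tau=q+\tau(x-q)\in C$ for $0<\tau<1$. Since $q_\tau-z_k=(x-z_k)+(1-\tau)(q-x)$ and $Fz_k\rightharpoonup Fq$,

$$\liminf\langle q_\tau-z_k,Fz_k\rangle\ge(1-\tau)\langle q-x,Fq\rangle>0.$$

Quasi-monotonicity gives $\langle q_\tau-z_k,Fq_\tau\rangle\ge0$ for large $k$, whence $\langle x-q,Fq_\tau\rangle\ge0$. Letting $\tau\to0$ contradicts our supposition. Hence $q\in\mathrm{VIP}(C,F)$.

Finally, $t_k=Lu_k+d_k\rightharpoonup Lq$. As $X$ is compact, $t_k\to Lq\in X$, and so $Lu_k\to Lq$. Therefore $ALu_k+r_k^{-1}J_2d_k\to ALq$. For fixed $y\in X$, all terms of (6) other than $\psi(t_k)$ now converge. By upper $P$-continuity of $\psi$,

$$f(Lq,y)+\psi(y)-\psi(Lq)+e\langle y-Lq,ALq\rangle\in V+V+P$$

for every neighbourhood $V$ of $0$. Since $P$ is closed, $Lq$ solves (2). $\square$

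**Theorem 3.4.** *Assume (A1)–(A5) and (H1)–(H3). Let $\{x_k\}$ be generated by Algorithm 3.1, with $\inf_k\lambda_k>0$. Then $\phi(\cdot,u)$ has a unique minimizer $\Pi_\Gamma u$ on $\Gamma$, and $x_k\to\Pi_\Gamma u$.*

**Proof.** Put $\mu=\inf_\Gamma\phi(\cdot,u)$, fix $p\in\Gamma$ and let $a_k=\phi(p,x_k)$. By (7) and induction, $a_k\le M:=\max\{a_0,a_1,\phi(p,u)\}$. Thus $\{x_k\}$ is bounded, and (7) gives

$$(1-\beta_k)cD_k+\beta_k\phi(x_{k+1},u)\le(1-\beta_k)a_k-a_{k+1}+\beta_k\phi(p,u)+\theta_kM. \tag{10}$$

Let $\delta>\phi(p,u)-\mu$. We claim that

$$a_{k+1}-\delta\le(1-\beta_k)(a_k-\delta)\quad\text{for all large }k. \tag{11}$$

Otherwise, (11) fails along a subsequence on which $x_{k+1}\rightharpoonup q$ for some $q$. Along it, (10) becomes

$$\frac{(1-\beta_k)c}{\beta_k}D_k+\phi(x_{k+1},u)<\phi(p,u)-\delta+\frac{\theta_k}{\beta_k}M.$$

Both terms on the left are nonnegative and the right side is bounded. Hence $D_k\to0$, and $q\in\Gamma$ by Lemma 3.3. But then

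$$\mu\le\phi(q,u)\le\liminf\phi(x_{k+1},u)\le\phi(p,u)-\delta<\mu,$$

which is absurd. This proves (11).

Since $\sum\beta_k=\infty$, iterating (11) gives $\limsup a_k\le\delta$. By (F1), therefore,

$$\nu\limsup_{k\to\infty}\|x_k-p\|^2\le\phi(p,u)-\mu,\quad\forall p\in\Gamma. \tag{12}$$

In particular, $\{x_k\}$ converges to any minimizer of $\phi(\cdot,u)$ on $\Gamma$, so there is at most one.

To see that there is one, apply (12) to a minimizing sequence $\{p_n\}\subset\Gamma$. It shows that $\{x_k\}$ is Cauchy and that $\{p_n\}$ has the same limit $x^*$. Hence $\phi(x^*,u)=\mu$. Now $\{a_k\}$ converges, so $D_k\to0$ by (10), and $x^*\in\Gamma$ by Lemma 3.3. $\square$

**Corollary 3.5.** *In Theorem 3.4, (H1) may be omitted if $F$ is pseudo-monotone and one of the following holds:*

- *(a) $z_k\in C$ for all $k$, as happens when the $h_j$ are affine or the domain of $F$ is $C$;*
- *(b) $F$ vanishes on $\Gamma$.*

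**Proof.** In either case $\langle z_k-p,Fp\rangle\ge0$ for $p\in\Gamma$, and pseudo-monotonicity gives (H1). $\square$

## 4 Examples

The examples below show that [1, Theorem 3.6] fails and that none of the four repairs can simply be dropped. Throughout, we take

$$E_1=Y=\mathbb R,\quad P=[0,\infty),\quad e=1,\quad f=0,\quad\psi=0,\quad h_1(x)=x^2-1,\quad C=[-1,1],$$

$$\rho=\tfrac12,\quad\eta=\tfrac34,\quad\beta_k=\tfrac1{k+1},\quad\theta_k=\beta_k^2,\quad x_0=x_1=u.$$

Unless stated otherwise, $E_2=\mathbb R$, $L=I$, $X=[-1,1]$, $A=0$, $r_k=1$ and $\alpha_k=\gamma=\frac12$. With these defaults, $v_k=u_k$ whenever $|u_k|\le1$.

In each example, $F$ is continuous and semistrictly quasi-monotone, $\lambda_k=1$, and $\sum\phi(x_k,x_{k-1})<\infty$. Conditions (R1)–(R7) of [1] hold, with the quasiconvexity in (R7) taken in the test variable, as in [1, Lemma 2.9]. So the hypotheses of [1] are met, apart from the impossible lower bound on $\beta_k$.

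**Example 4.1 ((H1) fails inside $C$).** Take the standard quasi-monotone mapping $Fx=x^2$, with $T=0$, $\alpha_k=\frac{64}{89}$ and $u=-\frac14$. Then $\Gamma=\{0\}$.

If $w_k=-\frac14$, then $z_k=-\frac5{16}$, and (5) holds with $\lambda_k=1$ because $|w_k+z_k|=\frac9{16}<\eta$. Next, $Q_k=\mathbb R$, $y_k=-\frac{89}{256}$ and $u_k=v_k=-\frac14$. Hence $x_k=-\frac14\notin\Gamma$ for all $k$. Every point computed lies in $C$, so this counterexample does not depend on any extension of $F$ or $T$.

**Example 4.2 ((H1) fails for monotone $F$).** Here the algorithm leaves $C$, so we define the mappings on $\mathbb R$. Let $F\equiv-3$, $Tx=\max\{-1,1-|x-1|\}$, $\alpha_k=\frac14$ and $u=0$. The mapping $T$ is nonexpansive with $\mathrm{Fix}(T)=C$, and $\Gamma=\{1\}$.

If $w_k=0$, then $C_k=Q_k=\mathbb R$, $z_k=y_k=3$, $Ty_k=-1$ and $u_k=v_k=0$. Hence $x_k=0\notin\Gamma$ for all $k$.

**Example 4.3 ((H2) fails).** Let $F=0$ and $u=1$. Put $Tx=(2x+1)/4$ for $x>\frac12$ and $Tx=0$ otherwise. Then $|Tx|\le|x|$ and $\Gamma=\{0\}$. By induction, the numbers $b_k=x_k-\frac12$ lie in $(0,\frac12]$ and satisfy

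$$b_{k+1}=\tfrac12\beta_k+\tfrac34(1-\beta_k)\big[(1-\theta_k)b_k+\theta_kb_{k-1}\big]\le\beta_k+\tfrac34(1-\beta_k)b_k.$$

A second induction gives $b_k\le4/k$. Thus $\sum|x_k-x_{k-1}|^2<\infty$ and $x_k\to\frac12\notin\Gamma$.

**Example 4.4 ((H3) fails).** Let $F=0$, $T=-I$, $A=I$, $r_k=2$, $\gamma=\frac32$, $\alpha_k=\frac14$ and $u=1$. The bound $\gamma<2$ of [1] holds, and $\Gamma=\{0\}$.

If $w_k=1$, then $y_k=1$, $u_k=-\frac12$, $t_k=\frac12$ and $v_k=1$. Hence $x_k=1\notin\Gamma$ for all $k$.

**Example 4.5 (the original resolvent).** Let $E_2$ be $\mathbb R^2$ with the $\ell_4$ norm, so that $J_2x=\|x\|^{-2}(x_1^3,x_2^3)$. Put $b=(1,-8)$, $s=(3,-7)$ and $L\tau=\tau b$, and let $X$ be the segment $[0,s]$. Take $F=0$, $T=I$, $u=1$ and any $\gamma>0$. Then $\Gamma=\{0\}$, and the resolvent defined in [1, (12)] is $\Pi_X$. Since

$$\langle s,J_2b\rangle=\frac{3587}{\sqrt{4097}}>\sqrt{2482}=\|s\|^2,$$

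(F2), which is also valid in this space [18], gives $\Pi_Xb=s$. The vector $J_2(s-b)$ is a multiple of $(8,1)$, so $L^*J_2(s-b)=0$. The algorithm of [1] therefore gives $x_k=1\notin\Gamma$ for all $k$, although (H1)–(H3) hold for small $\gamma$.

## 5 Conclusion

Theorem 3.6 of [1] is vacuous as printed and false in its intended reading. Under (H1)–(H3), and with (6) as the resolvent step, its conclusion follows from the single estimate (7) and the weak limit argument of Lemma 3.3. We close with three remarks on the hypotheses.

**Remark 5.1.**

(i) The convexity assumptions of [1] on $f$ and $\psi$ matter here only for the solvability of (6). Write $G(t,y)$ for the left side of (6), with $t$ in place of $t_k$. Suppose that $f(t,t)=0$ and that $G(t,\cdot)$ is properly $P$-quasiconvex. This means that, for $y$ in any segment $[y_1,y_2]\subset X$, one of $G(t,y_1)$, $G(t,y_2)$ lies in $G(t,y)+P$. It is the analogue of (R7) in [1], and it holds if $Y=\mathbb R$, $P=[0,\infty)$ and $f(t,\cdot)$ and $\psi$ are convex.

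The sets $S_y=\{t\in X:G(t,y)\in P\}$ are closed, by the last argument in Lemma 3.3 and norm-to-weak* continuity of $J_2$. Since $G(t,t)=0$, the convex hull of any $y_1,\dots,y_n\in X$ lies in $\bigcup_iS_{y_i}$. Fan's lemma [20] states that compact sets with this covering property have a common point. That point solves (6).

(ii) If $F$ is $\ell$-Lipschitz on $E_1$, then $\lambda_k\ge\min\{1,\rho\eta/\ell\}$. The assumption $\inf\lambda_k>0$ is then automatic.

(iii) For monotone $F$, a bound on multipliers can replace (H1); as we recall, conditions of this kind are used in [3]. Suppose that each $p\in\Gamma$ satisfies $-Fp=\sum_j\kappa_jh_j'(p)$, where $\kappa_j\ge0$, $\kappa_jh_j(p)=0$ and $K\sum_j\kappa_j<\nu-\eta$. Monotonicity, convexity and $z_k\in C_k$ give

$$2\lambda_k\langle p-z_k,Fz_k\rangle\le2\lambda_k\sum_j\kappa_jh_j(z_k)\le K\Big(\sum_j\kappa_j\Big)\|z_k-w_k\|^2.$$

So (8) holds with a smaller positive constant, and the rest of the proof is unchanged.
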